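# The Price of Less than a Single Pass: Optimal Communication under Variance at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in high dimension and up to logarithmic factors, how many bits $n$ machines must exchange to minimize an average of smooth convex functions, in terms of the variance $G$ of their gradients at the optimum. The lower bound holds for every randomized interactive protocol and every $G\ge0$, including interpolation. For $\mu$-strongly convex components, the condition number $\kappa$ enters only through $\kappa\wedge\sqrt{\kappa G/(\mu\epsilon)}$. For example, when $\kappa\ge n$, accuracy $G/(\mu n)$ costs $\tilde\Theta(dn^{3/4}\kappa^{1/4})$ bits in dimension $d$, compared with $\tilde O(d\sqrt{n\kappa})$ for accelerated variance reduction. The main tool is a multi-party lower bound for finding any approximate null vector of a random matrix.

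## 1 Introduction

Many learning problems take the form

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the smooth convex function $f_i$ is stored on machine $i$. When $n$ is large, even a single pass, in which every machine sends one vector, can be too expensive.

Lei and Jordan [15] showed that the cost of solving (1) can be independent of $n$. Their method, SCSG, is analyzed through

$$G_n=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2,$$

the gradient variance at a minimizer. They first stated a communication bound of $\tilde O(n\wedge G_n/(L\epsilon))$ vectors, free of the condition number. Their revision [16] corrects the analysis and obtains $\tilde O(n\wedge G_n/(\mu\epsilon)+\kappa)$ component accesses. The underlying question remains: how much communication does a small $G_n$ save?

Oracle lower bounds cannot answer this. A machine may solve local subproblems, compress its messages, or send sketches, Hessians or raw data. The case of small $G_n$ poses a further difficulty. When $G_n=0$ the machines share a minimizer, and there may be a large affine space of correct outputs.

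We answer the question for convex and for strongly convex components. The cost is determined by an effective batch size and an effective condition number. For convex components, stochastic gradient descent and accelerated variance reduction are together optimal among all protocols, even if $G_n=0$. For strongly convex components, their rates can be improved polynomially by letting each machine smooth its function first, and the improved rate is optimal.

Section 2 gives the model and the algorithm, and Section 3 states the matching bounds. Section 4 treats the null vector problem behind the lower bound. Section 5 lists what remains open. Earlier work is compared in Appendix A, and all proofs are in Appendix B.

## 2 Notation, Assumptions and Algorithm

The symbols $\wedge$ and $\vee$ denote minimum and maximum. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal, and $Q^\perp=I-Q$. Fix $n\ge2$, $L,D_0>0$, $0\le\mu\le L$ and $G\ge0$. We assume:

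**A1** Each $f_i$ is convex with $L$-Lipschitz gradient.

**A2** Each $f_i$ is $\mu$-strongly convex, where $\mu=0$ is allowed.

**A3** Some minimizer of $f$ satisfies $\|x^*\|^2\le D_0$ and $G_n\le G$.

A server with no input has a two-way channel to each machine and decides who sends the next bit. Each bit is an arbitrary measurable function of the sender's input, its coins and the messages it has seen. Shared randomness is allowed, and computation and rounds are unlimited. At the end the server outputs $\hat x$.

Let $\mathrm{Comm}(\epsilon)$ be the least worst-case expected number of bits among protocols with $\mathbb Ef(\hat x)-f(x^*)\le\epsilon$ on every instance satisfying **A1**–**A3**. Put $\kappa=L/\mu$ and

$$B_\epsilon=\frac{G}{\mu\epsilon}\wedge\frac{GD_0}{\epsilon^2},\qquad
\kappa_\epsilon=\frac L\mu\wedge\frac{LD_0}{\epsilon}\wedge\frac1\mu\sqrt{\frac{LG}{\epsilon}},$$

$$N_\epsilon=1+(n\wedge B_\epsilon)+\sqrt{\kappa_\epsilon\,(n\wedge\kappa_\epsilon)}.\tag{2}$$

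When $\mu=0$, the terms containing $\mu$ are omitted from the minima.

We state the algorithm in units where $L=\epsilon=1$, obtained by rescaling $x$ and $f$. Its two options are stochastic gradient descent and Point-SAGA [5], run on surrogate functions.

**Algorithm 1**

1. Each machine forms a surrogate $g_i$.
   - (a) If $\kappa_\epsilon=\mu^{-1}\wedge D_0$, set $g_i(x)=\frac12f_i(x)+\frac{\|x\|^2}{4D_0}$, $k=2\kappa_\epsilon$ and $H=G+1$.
   - (b) Otherwise set $\lambda=\sqrt G\vee\mu$, $g_i(x)=\min_y\{f_i(y)/\lambda+\frac12\|x-y\|^2\}$, $k=1+\lambda/\mu$ and $H=1$.
2. Set $\Delta=(\sqrt{D_0}+k)^2$, $\Lambda=\log(4k\Delta H^2)$, $\varrho=1/(4kH)$ and $x_0=0$. Let $[v]$ denote unbiased coordinatewise rounding to $\varrho d^{-1/2}\mathbb Z^d$. At each step, draw $i$ uniformly.
3. **Option I** (if $kH\le n+\sqrt{nk}$). Set $\eta=1/(4H)$ and $T=\lceil4kH\Lambda\rceil$. Machine $i$ receives $x_t$ and returns $x_{t+1}=[x_t-\eta\nabla g_i(x_t)]$. Output the average of $x_T,\dots,x_{2T-1}$.
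4. **Option II** (otherwise). Set $\eta=\sqrt{k/n}$ and $T=\lceil(n+\sqrt{nk})\Lambda\rceil$. The server stores vectors $h_1,\dots,h_n$, initially zero, with mean $\bar h$. It sends $z=[x_t+\eta(h_i-\bar h)]$, receives $x_{t+1}=[\mathrm{prox}_{\eta g_i}(z)]$, and sets $h_i=(z-x_{t+1})/\eta$. Output $x_T$.

## 3 Complexity Analysis

**Theorem 1** *Let $\epsilon\le LD_0$. In every dimension, Algorithm 1 run with $\epsilon/17$ in place of $\epsilon$ gives*

$$\mathrm{Comm}(\epsilon)=O\left(dN_\epsilon\log^2\Big(2+\frac{LD_0}\epsilon+\frac G{L\epsilon}\Big)\right).$$

**Theorem 2** *There are universal constants $c,C>0$ such that, if $\epsilon\le cLD_0$ and $d\ge(2N_\epsilon)^C$, then*

$$\mathrm{Comm}(\epsilon)\ge c\,dN_\epsilon.$$

*This holds for quadratic $f_i$, and even if the server's messages are free.*

In high dimension, less than a single pass therefore suffices exactly when $B_\epsilon+\kappa_\epsilon\ll n$, up to logarithmic factors. Substituting into (2) gives the following two cases.

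**Corollary 1** *Under the conditions of Theorem 2, if $\mu=0$, then*

$$\mathrm{Comm}(\epsilon)=\tilde\Theta\left(d\cdot\min\left\{\frac{LD_0}\epsilon+\frac{GD_0}{\epsilon^2},\ n+\sqrt{\frac{nLD_0}\epsilon}\right\}\right).$$

**Corollary 2** *Under the conditions of Theorem 2, suppose $\epsilon\le\mu D_0$ and put $B=G/(\mu\epsilon)$. Then*

$$\frac{\mathrm{Comm}(\epsilon)}d=\begin{cases}
\tilde\Theta\big(B\wedge(n+\sqrt{n\kappa})\big),&B\ge\kappa,\\[2pt]
\tilde\Theta\big(\sqrt{\kappa B}\wedge\sqrt n\,(\kappa B)^{1/4}\big),&1/\kappa\le B\le\kappa,\\[2pt]
\tilde\Theta(1),&B\le1/\kappa.
\end{cases}$$

**Remark 1** Fix $n,\mu,\epsilon$ and $G>0$, and let $L$ grow. The dimension-free cost per coordinate eventually grows as $L^{1/4}$. It cannot be made independent of the condition number, but its exponent is half the accelerated one. At the statistical scale $\epsilon=G/(\mu n)$, with $\kappa\ge n$, the optimal number of passes is $\tilde\Theta((\kappa/n)^{1/4})$.

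## 4 More Details on the Null Vector Problem

Let $m\ge2$ players hold independent, uniformly random projections $P_1,\dots,P_m$ of rank $r$ in $\mathbb R^d$. Set $W=\sum_jP_j$ and $p=r/d$. In a *public protocol*, the players write bits on a common board, whose contents determine the next speaker and the output.

**Theorem 3** *Let $c_0=10^{-7}$. There is a universal $C_0$ with the following property. Suppose*

$$0<\delta\le c_0,\qquad(1-\delta)d\le mr\le d,\qquad d\ge(m/\delta)^{C_0}.$$

*If a public protocol uses at most $c_0md/\delta$ bits and outputs a unit vector $x$, then $\mathbb P(x^TWx\le\delta^2)\le1/2$.*

No target vector is prescribed, and $W$ may have a kernel of dimension $\delta d$. The bound is also much larger than the cost of exhibiting a solution and checking it. The proof therefore uses the order in which information is revealed.

Put $s=c_0/\delta\ge1$. Given the transcript, define

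$$\hat P_j=\mathbb E[P_j\mid\text{transcript}],\qquad M_j=\hat P_j-pI,\qquad\mathcal E_j=\operatorname{tr}\big[M_j^2(M_j+2pI)^{-1}\big].$$

Call a quantity *moderate* if it is at most $(m/\delta)^C$, and *negligible* if it is at most $(m/\delta)^Cd^{-1/C}$, for a universal $C$. Write $A\approx A'$ if $\|A-A'\|$ is negligible. Fixed positive powers and moderate multiples of negligible quantities are negligible. Only finitely many such bounds occur in the proof, so a large $C_0$ makes all of them smaller than any required fixed power of $\delta/m$.

**Proposition 1** *In the setting of Theorem 3, consider a deterministic public protocol with at most $2smd$ bits. One can insert additional messages so that, with probability at least $1/2$, we have $\sum_j\mathcal E_j\le160sm$ and there are matrices $Y_1,\dots,Y_m$ of moderate Frobenius norm such that:*

1. *$M_j\approx Y_j+Y_j^T$ for every $j$;*
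2. *$Y_i^TY_j\approx0$ for $i\ne j$;*
3. *the block matrix $\mathcal Y$ whose $(j,i)$ block is $\mathbf 1\{i\ne j\}Y_i$ is nilpotent.*

Informally, each message links known directions to new ones, and different players produce orthogonal new directions. Nilpotency records the order of discovery. The proof of Theorem 3 combines the $M_j$ into a single contraction whose squared Frobenius norm is $O(s)$, although $\sum_j\|M_j\|_F^2$ may be of order $sm$. This step produces the factor $m$ in the lower bound.

## 5 Discussion

Three questions remain. First, Theorems 1 and 2 differ by logarithmic factors. Second, the lower bound needs $d$ to be polynomially large in $N_\epsilon$. Some such condition is necessary for quadratics, since machines can send whole Hessians, but we have not optimized the exponent. Third, suppose only the average $f$ is strongly convex. Theorem 2 still applies, but surrogate (b) loses its guarantee, and we do not know the optimal cost when $G<L\epsilon$.

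## A Comparison to Existing Methods

Table 1 lists bounds for the strongly convex case, in units of $d$ bits or of one oracle call, without logarithmic factors.

| | Bound | Cost | Uses $G$? | Restriction in lower bound |
|---|---|---|---|---|
| SCSG [16] | upper | $(n\wedge B_\epsilon)+\kappa$ | Yes | – |
| Point-SAGA [5] | upper | $n+\sqrt{n\kappa}$ | No | – |
| Woodworth–Srebro [21] | lower | $n+\sqrt{n\kappa}$ | No | Gradient and proximal queries |
| He–Huang–Yuan [12] | both | $n+\sqrt{n\kappa}$ | No | Linear span, unbiased compression |
| Alistarh–Korhonen [1] | lower | $n$, at high accuracy | No | None |
| Theorems 1 and 2 | both | $N_\epsilon$ | Yes | None |

Table 1: Communication and oracle bounds. The last column refers to restrictions on the protocol.

The study of bit complexity in convex optimization began with Tsitsiklis and Luo [19]. The multi-party bound in [1] does not grow with $\kappa$, and that paper asks for this dependence. The regression bounds in [9, 20] concern dimension and input precision. Arjevani and Shamir [2] bound rounds under a structural assumption on local computation. Oracle complexity under small variance at the optimum or interpolation is studied in [18, 22]. Our bound $\Omega(d(n\wedge B_\epsilon))$ is a standard mean estimation argument in the spirit of [8].

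Dagan, Kur and Shamir [4] proved a one-pass memory lower bound for approximate null vectors. Braverman et al. [3] used the smallest eigenvalues of Wishart matrices to bound matrix–vector queries. Theorem 3 allows arbitrary messages and unlimited interaction.

Several ingredients of our proofs come from earlier work. Inserting messages to control a posterior covariance is the clean-up idea of Girish, Sinha, Tal and Wu [10]. Lemma 3 is a soft analogue of the Haagerup–de la Harpe bound for nilpotent contractions [11]. The halving argument in Proposition 1 is the usual one for triangular truncation [14]. Moreau envelopes are used in federated learning in [6], and they correspond to the dual regularization of [7, 17]. Theorem 1 adds the choice of smoothing level and its analysis in terms of $G$.

## B Technical Proofs

### B.1 Lemmas

**Lemma 1** *Consider a deterministic public protocol with independent inputs and finite expected length $\ell$. Each transcript is an event $A_1\times\dots\times A_m$, so the inputs remain independent given it. With $I_j=\log(1/\mathbb P(A_j))$, we have $\mathbb E\sum_jI_j\le\ell$. Moreover:*

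*(a) if the input $a_j$ is uniform on $\{\pm1\}^d$, then $\|\mathbb E[a_j\mid A_j]\|^2\le2I_j$;*

*(b) for the inputs of Section 4, $\frac12\|M_j\|_F^2\le\mathcal E_j\le4I_j/d$.*

**Proof [Lemma 1]** Each bit restricts only its sender's input, which gives the product form [13]. The expectation $\mathbb E\sum_jI_j$ is the entropy of the transcript. It is at most $\ell$ because transcripts form a prefix-free set.

For (a), let $u$ be the conditional mean. Jensen's inequality gives

$$e^{\|u\|^2}\le\mathbb E[e^{\langle u,a_j\rangle}\mid A_j]\le e^{I_j+\|u\|^2/2}.$$

For (b), realize $P_j$ as the projection on the row space of an $r\times d$ standard Gaussian matrix $\Gamma$. By rotation invariance, $\mathbb E[\Gamma^T\Gamma\mid P_j]=dP_j$. Given $A_j$, the average second moment matrix of the rows is thus $\Sigma=\hat P_j/p$, which has trace $d$. The conditional law of $\Gamma$ has relative entropy $I_j$ with respect to its prior. Since Gaussians maximize entropy and $\log\det$ is concave, $I_j\ge-\frac r2\log\det\Sigma$.

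Apply $y-1-\log y\ge(y-1)^2/(2y+2)$ to the eigenvalues of $\Sigma$ to get

$$I_j\ge\frac r4\operatorname{tr}\big[(\Sigma-I)^2(\Sigma+I)^{-1}\big]=\frac d4\,\mathcal E_j.$$

Finally, $0\prec M_j+2pI\preceq2I$ gives $\|M_j\|_F^2\le2\mathcal E_j$. ■

Call a partial transcript *clean* if, conditionally on it, $\operatorname{Var}\langle X,P_j\rangle\le d^{-1/2}$ for all $j$ and all $X$ with $\|X\|_F=1$.

**Lemma 2** *In the setting of Proposition 1, the empty transcript is clean. After each original bit, its sender can add messages that make the transcript clean again, in such a way that at the end*

$$\mathbb E\sum_j\mathcal E_j\le16sm,\qquad\mathbb E\sum_j\|M_j\|_F^2\le V:=32sm.$$

**Proof [Lemma 2]** By rotation invariance, the prior covariance of $P_j$ is a multiple of the identity on traceless symmetric matrices. Its trace is at most $d$, and this space has dimension at least $d^2/2$. All prior variances are therefore at most $2/d$.

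A message from player $j$ changes only the conditional law of $P_j$. While some $X$ violates cleanliness, choose one by a fixed rule and let player $j$ announce $\lfloor d^{1/4}\langle X,P_j\rangle\rfloor$. Since $|\langle X,P_j\rangle|\le\sqrt d$, this takes at most $2\log_2d$ bits. It leaves conditional variance at most $d^{-1/2}/4$ in direction $X$. The resulting increment of $M_j$ thus has conditional expected squared Frobenius norm at least $\frac34d^{-1/2}$.

Let $\nu$ be the expected number of announcements. Martingale increments are orthogonal, so

$$\tfrac34d^{-1/2}\nu\le\mathbb E\sum_j\|M_j\|_F^2.$$

Applied to truncations of the protocol, for which the right side is at most $md$, this shows $\nu<\infty$. Let $\ell$ be the new expected length. Lemma 1 bounds the right side by $8\ell/d$, so

$$\ell\le2smd+2\nu\log_2d\le2smd+22\,\ell\,d^{-1/2}\log_2d.$$

For large $d$ this gives $\ell\le4smd$. Lemma 1 now yields both claims. ■

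For a real square matrix $S$ with $I-S$ invertible, put

$$K(S)=(I-S)^{-1}+(I-S^T)^{-1}-I,\qquad\psi(S)=\operatorname{tr}\big[S^3(I-S)^{-1}\big].$$

Direct multiplication gives

$$(I-S^T)K(S)(I-S)=I-S^TS.\tag{3}$$

**Lemma 3** *If $\|S\|<1$, then $\lambda_{\max}(K(S))\le3+38\|S\|_F^2+2\psi(S)$.*

**Proof [Lemma 3]** Split the singular value decomposition as $S=S_0+S_1$, where $S_1$ contains the singular values above $1/2$. Its rank $q$ is at most $4\|S\|_F^2$. By (3), $K(S)\succeq0$, and $\|S_0\|\le1/2$ gives $K(S_0)\preceq3I$. Hence $K(S)-K(S_0)$ has no eigenvalue below $-3$. By the resolvent identity, its rank is at most $2q$. Therefore

$$\lambda_{\max}(K(S))\le3+\operatorname{tr}[K(S)-K(S_0)]+6q.$$

Expanding the resolvents,

$$\begin{aligned}
\tfrac12\operatorname{tr}[K(S)-K(S_0)]&=\operatorname{tr}S_1+\operatorname{tr}S^2+\psi(S)-\operatorname{tr}[S_0^2(I-S_0)^{-1}]\\
&\le q+3\|S\|_F^2+\psi(S).
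\end{aligned}$$

The two displays prove the lemma. ■

**Lemma 4** *Suppose $A\approx A'$, and that $\|A\|_F$, $\|A'\|_F$ and $\|(I-A)^{-1}\|$ are moderate. Then $\|(I-A')^{-1}\|$ is moderate and $\psi(A)\approx\psi(A')$.*

**Proof [Lemma 4]** The Neumann series gives $(I-A')^{-1}\approx(I-A)^{-1}$. Replace the four factors of $A^3(I-A)^{-1}$ one at a time. Each difference has one factor of negligible operator norm, two of moderate Frobenius norm, and one more of moderate operator norm. Its trace is therefore negligible. ■

### B.2 Analysis of the Upper Bound

**Proof [Theorem 1]** Take $L=\epsilon=1$, so $D_0\ge1$. We show that the expected error is at most $17$. This suffices, since dividing $\epsilon$ by $17$ changes the claimed cost by a constant factor.

Let $g=\frac1n\sum_ig_i$, with minimizer $y^*$ and minimum $g^*$, and put $\xi_i=\nabla g_i(y^*)$. For any $1$-smooth convex components, co-coercivity gives

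$$\frac1n\sum_i\|\nabla g_i(x)\|^2\le4(g(x)-g^*)+\frac2n\sum_i\|\xi_i\|^2.\tag{4}$$

In both cases of Algorithm 1, each $g_i$ is $1$-smooth and $(1/k)$-strongly convex. We first show that

$$\frac1n\sum_i\|\xi_i\|^2\le H,\qquad\|y^*\|^2\le\Delta,\qquad f(x)-f(x^*)\le5(g(x)-g^*)+2.\tag{5}$$

*Surrogate (a).* From $g(y^*)\le g(x^*)$ we get $\|y^*\|^2\le D_0$ and $f(y^*)-f(x^*)\le1/2$. We also get $f(x)-f(x^*)\le2(g(x)-g^*)+1/2$ for all $x$. The $\xi_i$ are the centered versions of $\frac12\nabla f_i(y^*)$. So (4), applied to $f$, bounds their mean square by $(2+2G)/4\le H$.

*Surrogate (b).* Here $\mu>0$ and $G<1$, so $\lambda\le1$. If $u=\nabla g_i(x)$, the minimum defining $g_i(x)$ is attained at $x-u$, and $\nabla f_i(x-u)=\lambda u$. Monotonicity of $\nabla f_i$ gives

$$\langle\lambda u-\nabla f_i(x^*),\,x-u-x^*\rangle\ge0.\tag{6}$$

Take $x=y^*$ and average over $i$. Both $\xi_i$ and $\nabla f_i(x^*)$ average to zero, so Cauchy–Schwarz yields $\frac1n\sum_i\|\xi_i\|^2\le G/\lambda^2\le1$.

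Taking $x=x^*$ in (6) gives $\|\nabla g_i(x^*)\|\le\|\nabla f_i(x^*)\|/\lambda$. Hence $\|y^*-x^*\|\le k\|\nabla g(x^*)\|\le k$.

Smoothness of $f_i$ at $x-u$ gives $f_i(x)\le\lambda g_i(x)+\|\nabla g_i(x)\|^2$. Since $\lambda g^*\le f(x^*)$, the last part of (5) follows from (4).

*Option I.* Rounding is unbiased and has variance at most $\varrho^2$. Condition on $x_t$ and use strong convexity, (4) and $2\eta^2H+\varrho^2\le\eta$:

$$\mathbb E\|x_{t+1}-y^*\|^2\le(1-\eta/k)\|x_t-y^*\|^2-\eta(g(x_t)-g^*)+\eta.$$

Thus $\mathbb E\|x_t-y^*\|^2\le(1-\eta/k)^t\Delta+k$, which is at most $2k$ at $t=T$. Summing over $T\le t<2T$ gives $\mathbb Eg(\hat x)-g^*\le2k/(\eta T)+1\le3$.

*Option II.* We follow the argument of [5], adding the rounding errors. With $u=\mathrm{prox}_{\eta g_i}(z)$,

$$z-y^*-\eta\xi_i=(u-y^*)+\eta(\nabla g_i(u)-\xi_i).$$

Take squared norms, and apply strong convexity and co-coercivity to the cross term on the right. Conditionally on the current state,

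$$\Big(1+\frac\eta k\Big)\mathbb E\|u-y^*\|^2+(\eta^2+\eta)\mathbb E\|\nabla g_i(u)-\xi_i\|^2\le\|x_t-y^*\|^2+\frac{\eta^2}n\sum_l\|h_l-\xi_l\|^2+\varrho^2.$$

Define $\Phi_t=(1+\eta/k)\|x_t-y^*\|^2+(\eta^2+\eta)\sum_l\|h_l-\xi_l\|^2$. Accounting for the rounding of $u$,

$$\mathbb E\Phi_{t+1}\le\Big(1-\frac1{n+\sqrt{nk}}\Big)\mathbb E\Phi_t+\Big(3+\frac\eta k+\frac1\eta\Big)\varrho^2.$$

Since $n+\sqrt{nk}<kH$, we have $\Phi_0\le4k\Delta H^2$, and the accumulated rounding terms are at most $1$. Thus $\mathbb Eg(x_T)-g^*\le\frac12\mathbb E\Phi_T\le1$.

By (5), both options have expected error at most $17$. They send $O((kH\wedge(n+\sqrt{nk}))\Lambda)=O(N_\epsilon\Lambda)$ vectors. The recursions above bound the second moment of each vector by a polynomial in $k\Delta H$. Encode each integer grid coordinate $j$ with a self-delimiting code of length $O(\log(2+|j|))$. By Jensen's inequality, each vector takes $O(d\Lambda)$ expected bits. Finally, $\Lambda=O(\log(2+D_0+G))$. ■

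### B.3 Analysis of the Null Vector Problem

**Proof [Proposition 1]** Pad the protocol to a fixed length $T$ and apply Lemma 2. Let $\mathcal F_t$ be the history after the $t$-th original bit and its added messages. Let $M_j(t)$ be the centered posterior mean at that time, and put $\Delta_j(t)=M_j(t)-M_j(t-1)$. Only the speaker $j_t$ can have a nonzero increment. Set $\theta=d^{-1/10}$.

*Step 1: known directions.* We construct increasing adapted projections $\Pi_t$, starting from $\Pi_0=0$. Define the martingales

$$\begin{aligned}
O_j(t)&=\sum_{u\le t}\Pi_{u-1}\Delta_j(u)\Pi_{u-1},\\
F_j(t)&=\sum_{u\le t}\Pi_{u-1}^\perp\Delta_j(u)\Pi_{u-1},\\
Z_j(t)&=\sum_{u\le t}\Pi_{u-1}^\perp\Delta_j(u)\Pi_{u-1}^\perp,
\end{aligned}$$

and the $d\times2d$ matrix $X_j(t)=[F_j(t)\ \ Z_j(t)]$. We omit the argument at $t=T$. Then

$$M_j=O_j+F_j+F_j^T+Z_j,\qquad\mathbb E\sum_j\|X_j\|_F^2\le V.\tag{7}$$

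To obtain $\Pi_t$, start with the range of $\Pi_{t-1}$. While some unit vector $v$ orthogonal to the current space has $\|v^TX_j(t)\|>\theta$ for some $j$, add it to the space. On termination,

$$\|\Pi_t^\perp X_j(t)\|\le\theta\quad\text{for all }j,t.\tag{8}$$

Let $v_a$ be the $a$-th vector added, at the stopping time $\tau_a$. On $\{\tau_a\le T\}$, Jensen's inequality gives $\mathbb E[\sum_j\|v_a^TX_j\|^2\mid\mathcal F_{\tau_a}]\ge\theta^2$. The $v_a$ are orthonormal, so summing over $a$ gives

$$\mathbb E\operatorname{rank}\Pi_T\le V/\theta^2.\tag{9}$$

*Step 2: entries between known directions barely move.* Put $q_0=10V/\theta^2$. Define $O_j'$ like $O_j$, keeping only the terms with $\operatorname{rank}\Pi_{u-1}\le q_0$. The history at time $\tau_a\vee\tau_b$ is clean and determines $v_a$ and $v_b$. Orthogonality of martingale increments gives

$$\mathbb E\|O_j'\|_F^2\le\sum_{a,b\le q_0}\mathbb E\sum_{u>\tau_a\vee\tau_b}\big(v_a^T\Delta_j(u)v_b\big)^2\le q_0^2d^{-1/2}=100V^2d^{-1/10}.\tag{10}$$

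*Step 3: different players produce orthogonal directions.* For $i\ne j$, at most one of $X_i(t)$ and $X_j(t)$ moves at each step, so $X_i(t)^TX_j(t)$ is a martingale. The increment of the moving factor has its range inside that of $\Pi_{t-1}^\perp$. By (8), the increment of the product has squared Frobenius norm at most $\theta^2(\|\Delta_i(t)\|_F^2+\|\Delta_j(t)\|_F^2)$. Hence

$$\mathbb E\sum_{i\ne j}\|X_i^TX_j\|_F^2\le2m\theta^2V.\tag{11}$$

Apply Markov's inequality with factor $10$ to each of

$$\sum_j\mathcal E_j,\quad\sum_j\|X_j\|_F^2,\quad\operatorname{rank}\Pi_T,\quad\sum_j\|O_j'\|_F^2,\quad\sum_{i\ne j}\|X_i^TX_j\|_F^2.$$

With probability at least $1/2$, all five bounds hold. Then $\sum_j\mathcal E_j\le160sm$, the norms $\|X_j\|_F$ are moderate, $O_j=O_j'\approx0$, and $X_i^TX_j\approx0$ for $i\ne j$. We work on this event.

*Step 4: triangular form.* Decompose $\mathbb R^d$ into the ranges of the nonzero projections $J_t=\Pi_t-\Pi_{t-1}$, in time order, followed by the range of $\Pi_T^\perp$. There are at most $d+1$ blocks, and each $F_j$ is strictly block lower triangular.

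Since $Z_j\Pi_t=Z_j(t)\Pi_t$, (8) gives $\|\Pi_t^\perp Z_j\Pi_t\|\le\theta$ for every $t$. Split the list of blocks in half, and repeat within each half. At each level, the off-diagonal pieces of the symmetric matrix $Z_j$ form a direct sum of norm at most $\theta$. So $Z_j$ is within $\theta\lceil\log_2(d+1)\rceil$ of its block diagonal.

If $j\ne j_t$, then $J_tZ_jJ_t=J_tZ_j(t-1)J_t$, which has norm at most $\theta$ by (8). The final diagonal block also has norm at most $\theta$. Therefore

$$Z_j\approx Z_j^\circ:=\sum_{t:\,j_t=j}J_tZ_jJ_t.$$

Set $Y_j=F_j+\frac12Z_j^\circ$, so that $\|Y_j\|_F\le\|X_j\|_F$. Property 1 follows from (7). Property 2 follows from $Y_j\approx F_j+\frac12Z_j$ and $X_i^TX_j\approx0$.

For property 3, order the coordinates of $\mathcal Y$ first by block and then by player. The matrix is block lower triangular, and its final diagonal block is zero. Within the diagonal block for $J_t$, only block column $j_t$ can be nonzero, and its entry in block row $j_t$ is zero. Every diagonal block therefore squares to zero, and $\mathcal Y$ is nilpotent. ■

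**Proof [Theorem 3]** By conditioning on the coins, we may assume the protocol is deterministic. After $x$ is output, let each player announce $\lfloor d\,x^TP_jx\rfloor$. The total length is at most $2smd$. Apply Proposition 1. The announcements ensure that, almost surely,

$$\sum_jx^T\hat P_jx\le x^TWx+m/d.$$

It therefore suffices to derive a contradiction, on the event of Proposition 1, from

$$\sum_jx^T\hat P_jx\le4\delta^2.\tag{12}$$

*Step 1: a subspace for each player.* Choose a negligible $\sigma>0$ with $\|Y_i^TY_j\|\le\sigma^3$ for $i\ne j$. Let the columns of $U_j$ be the left singular vectors of $Y_j$ with singular values above $\sigma$. Then $\|U_i^TU_j\|\le\sigma$ for $i\ne j$.

For $U=[U_1\cdots U_m]$ we have $\|U^TU-I\|\le m\sigma$. So $\tilde U=U(U^TU)^{-1/2}$ has orthonormal columns, and $\tilde U\approx U$. Let $Q_j$ project on the $j$-th group of its columns, and enlarge $Q_1$ so that $\sum_jQ_j=I$. The $Q_j$ are mutually orthogonal, and $Q_j^\perp Y_j\approx0$. Together with property 1, this gives

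$$Q_j^\perp Y_i\approx\mathbf 1\{i\ne j\}Y_i,\qquad C_j:=Q_j^\perp\hat P_jQ_j^\perp\approx pQ_j^\perp.\tag{13}$$

*Step 2: a contraction of small Frobenius norm.* Put $a=1-1/m$ and

$$R=\sum_jQ_jM_jQ_j^\perp=\sum_jQ_j\hat P_jQ_j^\perp.$$

Since $\hat P_j^2\preceq\hat P_j$ and $\sum_jQ_j^\perp=(m-1)I$,

$$R^TR=\sum_j\big(Q_j^\perp\hat P_j^2Q_j^\perp-C_j^2\big)\preceq\sum_j(C_j-C_j^2)\approx p(1-p)(m-1)I.$$

As $p\le1/m\le1/2$, the last scalar is at most $a^2$. So $\|R\|$ exceeds $a$ by at most a negligible amount.

By (13) and $p\ge1/(2m)$, we have $\|(M_j+2pI)^{1/2}Q_j^\perp\|^2\le3p$. Hence

$$\|R\|_F^2\le\sum_j\|M_jQ_j^\perp\|_F^2\le3p\sum_j\mathcal E_j\le480s.$$

Set $\zeta=-(1-2\delta)/a$ and $S=\zeta R^T$. Since $a\ge1/2$,

$$\|S\|\le1-\delta,\qquad\|S\|_F^2\le1920s.\tag{14}$$

*Step 3: $\psi(S)$ is negligible.* Let $\mathbf Y=[Y_1\cdots Y_m]$, and let $\mathbf Q$ be the vertical stack of the $Q_j^\perp$. By property 1 and (13), $\mathbf{YQ}\approx R$ and $\mathbf{QY}\approx\mathcal Y$. All four matrices have moderate Frobenius norm.

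By (14) and Lemma 4, $(I-\zeta\mathbf{YQ})^{-1}$ has moderate norm. So does

$$(I-\zeta\mathbf{QY})^{-1}=I+\zeta\mathbf Q(I-\zeta\mathbf{YQ})^{-1}\mathbf Y.$$

The matrices $\mathbf{YQ}$ and $\mathbf{QY}$ have the same nonzero eigenvalues, with multiplicity. Lemma 4 and nilpotency now give

$$\psi(S)=\psi(\zeta R)\approx\psi(\zeta\mathbf{YQ})=\psi(\zeta\mathbf{QY})\approx\psi(\zeta\mathcal Y)=0.$$

By Lemma 3,

$$\lambda_{\max}(K(S))\le4+38\cdot1920s\le73000s.\tag{15}$$

*Step 4: an approximate null vector makes $K(S)$ large.* For any unit vector $y$, Cauchy–Schwarz, (12) and (13) give

$$\sum_j\langle Q_j^\perp y,\hat P_jx\rangle\le\Big(\sum_jy^TC_jy\Big)^{1/2}\Big(\sum_jx^T\hat P_jx\Big)^{1/2}\le2\delta.$$

Moreover, $\sum_jQ_j^\perp\hat P_j\approx R^T+p(m-1)I$ and $|p(m-1)-a|\le\delta$. So $\|(aI+R^T)x\|$ is at most $3\delta$ plus a negligible term. The vector

$$v=(I-S)x=2\delta x+\frac{1-2\delta}a(aI+R^T)x$$

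therefore has norm at most $9\delta$. By (3) and (14), $v^TK(S)v=1-\|Sx\|^2\ge\delta$. Thus

$$\lambda_{\max}(K(S))\ge\frac1{81\delta}=\frac{10^7s}{81},$$

which contradicts (15). ■

### B.4 Analysis of the Lower Bound

**Proof [Theorem 2]** Put $\beta=10^{-4}$. Consider an $\epsilon$-accurate protocol in which the machines send at most $\ell$ expected bits on every instance satisfying **A1**–**A3**.

For $m\le n$, form $m$ groups of $\lfloor n/m\rfloor$ machines. These contain a fraction $\nu\in(1/2,1]$ of all machines. In both constructions below, machines in a group share an input, different groups have independent inputs, and the remaining machines hold a fixed function. The assumptions will hold with probability at least $1-\beta$.

Abort the protocol if the machines would send more than $\ell/\beta$ bits. By Markov's inequality,

$$\mathbb P\big(f(\hat x)-f(x^*)\le\epsilon/\beta\big)\ge1-3\beta.\tag{16}$$

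Fix the coins so that (16) still holds. The server's messages are now functions of the bits it has received. We obtain a deterministic public protocol for $m$ players with at most $\ell/\beta$ bits.

*Part 1: $\ell=\Omega(d(1+(n\wedge B_\epsilon)))$.* Put

$$\mu'=\mu\vee\frac{16\epsilon}{\beta D_0},\qquad m=1\vee\Big(n\wedge\Big\lfloor\frac{\beta G}{16\mu'\epsilon}\Big\rfloor\Big),\qquad v=\frac dm,\qquad\alpha^2=\frac{8\epsilon}{\beta\mu'v}.$$

For small $c$ we have $\mu'\le L$. Let $a_1,\dots,a_m$ be independent and uniform on $\{\pm1\}^d$, with average $\bar a$. Group $j$ holds $\frac{\mu'}2\|x-\alpha a_j/\nu\|^2$, and the remaining machines hold $\frac{\mu'}2\|x\|^2$. Then $x^*=\alpha\bar a$.

If $m=1$, then $G_n=0$. Otherwise $G_n\le2\mu'^2\alpha^2d\le G$. By Chebyshev's inequality, $\|\bar a\|^2\le2v$ with probability at least $1-2/d$, and then $\|x^*\|^2\le D_0$.

Suppose $\ell/\beta\le md/4$. Let $y$ be the nearest point to $\hat x/\alpha$ in the ball of radius $\sqrt{2v}$, and put $Z=\|y-\bar a\|^2$. Conditional independence and Lemma 1(a) give

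$$\mathbb EZ\ge\frac1{m^2}\sum_j\big(d-2\,\mathbb EI_j\big)\ge\frac v2.$$

Also $\mathbb EZ^2\le8(\mathbb E\|\bar a\|^4+4v^2)\le56v^2$. The Paley–Zygmund inequality gives $\mathbb P(Z>v/4)\ge1/896$.

When $\bar a$ lies in the ball, $Z>v/4$ implies $f(\hat x)-f(x^*)>\epsilon/\beta$. Since $1/896-2/d>3\beta$, this contradicts (16). Hence $\ell>\beta md/4$, and $m=\Omega(1+(n\wedge B_\epsilon))$.

*Part 2: $\ell=\Omega\big(d\sqrt{\kappa_\epsilon(n\wedge\kappa_\epsilon)}\big)$.* Let $\chi=c_1\kappa_\epsilon$, where the small universal constant $c_1$ is chosen below. By Part 1 we may assume $c_0^2\chi\ge8$. In particular, $\mu\le L/2$. Set

$$m=n\wedge\lfloor c_0^2\chi/4\rfloor,\qquad\gamma=\sqrt{m/\chi},\qquad d'=d+1,\qquad r=\lfloor(1-\gamma)d'/m\rfloor.$$

Then $m\ge2$ and $2\gamma\le c_0$. Draw the projections $P_j$ of Section 4 in $\mathbb R^{d'}$. Almost surely, $\ker W$ has dimension $q=d'-mr\in[\gamma d',2\gamma d']$. Let $P_0$ project on this kernel, let $e$ be the last coordinate vector, and identify $\mathbb R^d$ with $e^\perp$.

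We need two estimates. First, $\omega=e^TP_0e$ is a beta variable with mean $q/d'$ and variance at most $1/d'$.

Second, take a uniformly random orthonormal basis of the range of each $P_j$. The trace of the pseudoinverse $W^+$ is the trace of the inverse Gram matrix of these $mr$ vectors. It equals the sum of the inverse squared distances from each vector to the span of the others. Each squared distance has law $\mathrm{Beta}\big(\frac{q+1}2,\frac{d'-r-q}2\big)$. By rotation invariance,

$$\mathbb E\,e^TW^+e=\frac{mr}{d'}\cdot\frac{d'-r-1}{q-1}\le\frac2\gamma.$$

Note also that $e^T(W+\gamma^2I)^{-1}e\le\omega/\gamma^2+e^TW^+e$. The Chebyshev and Markov inequalities therefore give a universal $C_1$ such that, with probability at least $1-\beta$,

$$\omega\ge\frac\gamma2,\qquad e^TW^+e\le\frac{C_1}\gamma,\qquad e^T(W+\gamma^2I)^{-1}e\le\frac{C_1}\gamma.\tag{17}$$

Put $\tau^2=32C_1m\epsilon/(\beta L\gamma)$ and write $w=x+\tau e$. Group $j$ holds

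$$\frac L{8\nu}\|P_jw\|^2+\frac\mu2\|x\|^2,$$

and the remaining machines hold $\frac\mu2\|x\|^2$. Assumptions **A1** and **A2** hold. With $\lambda=4m\mu/L$,

$$f(x)=\frac L{8m}\big(w^TWw+\lambda\|w\|^2\big)-\frac{\mu\tau^2}2.$$

We check **A3** on the event (17). The vector $w^\circ=\tau P_0e/\omega$ satisfies $\langle w^\circ,e\rangle=\tau$, $Ww^\circ=0$ and $\|w^\circ\|^2\le2\tau^2/\gamma$. If $\mu=0$, it minimizes every component, so $G_n=0$.

If $\mu>0$, the minimizer corresponds to

$$w^*=\frac{\tau(W+\lambda I)^{-1}e}{e^T(W+\lambda I)^{-1}e},$$

and comparing objective values shows $\|w^*\|\le\|w^\circ\|$. The denominator is at least $\omega/\lambda$. Since $G_n$ is the variance of the vectors $\nabla f_i(x^*)-\mu x^*$,

$$G_n\le\frac{L^2}{8m}w^{*T}Ww^*\le\frac{L^2}{8m}\cdot\frac{\tau^2\lambda^2}{\omega^2}\,e^TW^+e\le\frac{8C_1m\mu^2\tau^2}{\gamma^3}.$$

In both cases, substituting $\tau^2$ and $m/\gamma^2=\chi$ gives

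$$\|x^*\|^2=O\Big(\frac{\chi\epsilon}L\Big),\qquad G_n=O\Big(\frac{\chi^2\mu^2\epsilon}L\Big),\qquad\frac\lambda{\gamma^2}=\frac{4\chi\mu}L.$$

These three expressions correspond to the three terms defining $\kappa_\epsilon$. A small enough $c_1$ therefore ensures both **A3** and $\lambda\le\gamma^2/(8C_1)$.

Now suppose the events in (16) and (17) both occur, and let $\hat w=\hat x+\tau e$. Comparison with $w^\circ$ gives

$$\hat w^TW\hat w\le\frac{8m\epsilon}{\beta L}+\frac{2\lambda\tau^2}\gamma\le\frac{\gamma\tau^2}{2C_1}.$$

By Cauchy–Schwarz and (17),

$$\tau^2=\langle\hat w,e\rangle^2\le\frac{C_1}\gamma\big(\hat w^TW\hat w+\gamma^2\|\hat w\|^2\big)\le\frac{\tau^2}2+C_1\gamma\|\hat w\|^2.$$

Hence $\|\hat w\|^2\ge\tau^2/(2C_1\gamma)$, and so $\hat w^TW\hat w\le\gamma^2\|\hat w\|^2$. This happens with probability at least $1-4\beta>1/2$.

Apply Theorem 3 to the output $\hat w/\|\hat w\|$ with $\delta=2\gamma$. Its dimension condition, and those used above, hold for large $C$ because $m/\gamma=\sqrt{m\chi}\le N_\epsilon$. We conclude that

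$$\ell\ge\frac{\beta c_0md}{2\gamma}=\frac{\beta c_0}2\,d\sqrt{m\chi}=\Omega\Big(d\sqrt{\kappa_\epsilon(n\wedge\kappa_\epsilon)}\Big).$$

Parts 1 and 2 together give $\ell=\Omega(dN_\epsilon)$. ■

## References

[1] D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[4] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

[5] A. Defazio. A simple practical accelerated method for finite sums. In *NIPS*, 2016.

[6] C. T. Dinh, N. H. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. In *NeurIPS*, 2020.

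[7] O. Devolder, F. Glineur, and Y. Nesterov. Double smoothing technique for large-scale linearly constrained convex optimization. *SIAM Journal on Optimization*, 22(2), 2012.

[8] A. Garg, T. Ma, and H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. In *NIPS*, 2014.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

[10] U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. In *FOCS*, 2023.

[11] U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proceedings of the AMS*, 115, 1992.

[12] Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.

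[13] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[14] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[15] L. Lei and M. I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. In *AISTATS*, 2017, with supplementary material.

[16] L. Lei and M. I. Jordan. Revised version of [15]. arXiv:1609.03261.

[17] Y. Nesterov. How to make the gradients small. *Optima*, 88, 2012.

[18] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

[19] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3(3), 1987.

[20] S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In *SODA*, 2020.

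[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[22] B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. In *NeurIPS*, 2021.
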